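\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zs}{\mathcal{Z}_{\mathrm{supp}}}
\newcommand{\hZs}{\hat{\mathcal{Z}}_{\mathrm{supp}}}
\newcommand{\Xs}{\mathcal{X}_{\mathrm{supp}}}
\newcommand{\Zc}{\mathcal{Z}_{\mathrm{CPE}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{Interaction Asymmetry Revisited:\\ A Short Proof of Disentanglement at Every Order}
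\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder can fit its data perfectly and still mix up the concepts behind them. Brady et al.\ showed that this cannot happen under \emph{interaction asymmetry}, a block structure in the derivatives of order $n+1$ of the generator. They treated $n=0,1,2$ by three separate computations, and Matthes et al.\ later treated all orders on open supports. We prove the theorem in about one page, for all $n$ and all slot sizes, on the closed supports of the original. Projecting the outputs \emph{before} changing coordinates removes the higher-order chain rule. A continuous matrix function with only two possible values then replaces local disentanglement, the gluing of local permutations and the analysis of boundary points. We also give a short proof of the companion theorem on compositional generalization for every $n$, as Brady et al.\ conjectured. Our statements spell out three conventions on which the original proofs rely, and examples show that the theorems are false without them.
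\end{abstract}

\section{Introduction}

A model of scenes is most useful when it stores each object separately and can render arrangements it was never shown. The first ability is called \emph{disentanglement} and the second \emph{compositional generalization}. Fitting the data guarantees neither~\citep{hyvarinen,locatello,lachapelle}, so a guarantee has to draw on structure in the process that produced the data.

\citet{brady} found such structure in the derivatives of the generator. They ask that its derivative of order $n+1$ have one diagonal block per concept, and that no block can be split further. Their main result (Thm.~4.3 there\footnote{Numbers of statements in~\citep{brady} refer to the arXiv version of November 2024.}) is that, for $n\le 2$ and under a rank condition, every invertible decoder that fits the data and is block diagonal in the same sense is disentangled. The proof is carried out once for each $n$, each time in two cases, and rests on ten auxiliary results. The simplest treatment we know of is the coordinate-free one of \citet{matthes}. It reaches every order on open supports, through one local theorem for $n=0$, another for $n\ge1$, and a third theorem that passes from local to global. How much of this apparatus does the result need?

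We show that Taylor's theorem, the inverse function theorem and elementary linear algebra suffice. No result of the earlier papers is used.

\textbf{Disentanglement.}
We collect the interactions at a point into one homogeneous polynomial (\S\ref{sec:poly}). After a suitable projection of the outputs, the part belonging to one concept is the \emph{first} non-zero term of a Taylor expansion, and a change of coordinates acts on such a term by linear substitution. It follows that a certain continuous matrix takes only two values. It is therefore constant, which gives the theorem (Thm.~\ref{thm:main}). Appx.~\ref{app:main} contains the entire proof.

\textbf{Compositional Generalization.}
We prove the second theorem of~\citep{brady} for every $n$ (Thm.~\ref{thm:cg}), without first classifying the admissible generators.

\textbf{Scope.}
The proofs in~\citep{brady} rely on three conventions that their statements do not make explicit. They concern the regularity of paths, the meaning of ``slot-wise diffeomorphism'' and, for the second theorem, connectedness. We adopt the same conventions, and Appx.~\ref{app:examples} gives a counterexample when any one is dropped.

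\textbf{Notation.}
Let $[K]=\{1,\dots,K\}$. We use $D_i$ for a partial derivative, $D^\alpha$ for the derivative with multi-index $\alpha$, $\partial_a$ for the derivative in direction $a$, and $\odot$ for the entrywise product. A map on an arbitrary set is $C^r$ if it has a $C^r$ extension to an open neighborhood. A $C^r$ diffeomorphism is a $C^r$ bijection with a $C^r$ inverse.

\section{Background}\label{sec:background}

We work in the setting of~\citep{lachapelle,brady}. The coordinates of the latent space $\Z=\R^{d_z}$ are partitioned into non-empty \emph{slots} $B_1,\dots,B_K$, one per concept. Let $V_k\subseteq\Z$ be the coordinate subspace of slot $k$, and $P_k$ the coordinate projection onto it. The \emph{generator} $f:\Z\to\R^{d_x}$ is a diffeomorphism onto its image. Latents are drawn from a distribution with support $\Zs\subseteq\Z$, so the data fill $\Xs=f(\Zs)$. A \emph{model} is a map $\hat f:\Z\to\R^{d_x}$, and we put $\hZs=\hat f^{-1}(\Xs)$.

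\begin{definition}[Disentanglement]\label{def:dis}
The model $\hat f$ \emph{disentangles $z$ on $\bar\Z\subseteq\Z$} if $\hat f\circ h=f$ on $\bar\Z$, where $h$ is a diffeomorphism from $\bar\Z$ onto its image of the form
\begin{equation}\label{eq:slotwise}
h(z)=\bigl(h_1(z_{B_{\pi(1)}}),\dots,h_K(z_{B_{\pi(K)}})\bigr).
\end{equation}
Here $\pi$ is a permutation of $[K]$ with $|B_{\pi(k)}|=|B_k|$, and $h_k$ takes values in $\R^{|B_k|}$.
\end{definition}

Recombining the observed slot values $\Z_k=\{z_{B_k}:z\in\Zs\}$ gives the \emph{Cartesian-product extension} $\Zc=\Z_1\times\dots\times\Z_K$.

\begin{definition}[Compositional generalization]
A model that disentangles $z$ on $\Zs$ \emph{generalizes compositionally} if it does so on $\Zc$ as well.
\end{definition}

\textbf{Assumptions on the Support.}
A set is \emph{regular closed} if it is the closure of its interior. A \emph{path} is an absolutely continuous curve, for instance a piecewise $C^1$ one. The support is \emph{aligned-connected} if each slice $\{z\in\Zs:z_{B_k}=s\}$, with $k\in[K]$ and $s\in\Z_k$, is path-connected. Every closed convex set with non-empty interior is regular closed, path-connected and aligned-connected.

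\textbf{On Reading the Original Definitions.}
In two places we follow what the proof in~\citep{brady} does. First, paths are introduced there as continuous curves, but their Lemma~A.18 applies the fundamental theorem of calculus along them. With merely continuous curves the theorem fails for every $n$ (Example~\ref{ex:whitney}), although it still holds for sufficiently smooth maps (Remark~\ref{rem:smooth}). Second, that lemma calls the individual $h_k$ diffeomorphisms because their Jacobians are invertible. We obtain this property too. One cannot demand that each $h_k$ be a diffeomorphism of all of $\R^{|B_k|}$, since it need not even be injective (Example~\ref{ex:helix}). When $\bar\Z$ is a product over the slots, such as $\Z$ or $\Zc$, Defn.~\ref{def:dis} does make each $h_k$ a diffeomorphism onto its image.

\textbf{Assumptions on the Generator.}
\citet{brady23} proved disentanglement when different slots control different outputs, and \citet{wiedemer} added compositional generalization in that setting. \citet{lachapelle} obtained both for generators that are sums of one function per slot. These settings correspond to the orders $n=0$ and $n=1$ below. The conditions of Types D and $\mathrm H_{n+1}$ in~\citep{matthes} are coordinate-free versions of the orders $0$ and $n\ge1$. We compare proofs in \S\ref{sec:compare}.

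\section{The Interaction Polynomial}\label{sec:poly}

Fix an order $n\ge0$. The interactions that matter at a point are the coefficients of a single polynomial.

\begin{definition}[Interaction polynomial]
The \emph{interaction polynomial} of a $C^{n+1}$ map $f$ at $z$ is the homogeneous, $\R^{d_x}$-valued polynomial
\[
q(u)=
\begin{cases}
\bigl(Df(z)u\bigr)\odot\bigl(Df(z)u\bigr), & n=0,\\[3pt]
\sum_{|\alpha|=n+1}D^\alpha f(z)\,u^\alpha/\alpha!\,, & n\ge1.
\end{cases}
\]
Coordinates $i$ and $i'$ \emph{interact at $z$} if $D_iD_{i'}q$ is not the zero polynomial.
\end{definition}

For $i\ne i'$ this is exactly the ``$(n+1)$th order interaction'' of~\citep{brady}. If $n=0$, it says that $D_if(z)\odot D_{i'}f(z)\neq0$. If $n\ge1$, it says that $D^\alpha f(z)\ne0$ for some $\alpha$ with $|\alpha|=n+1$ and $\alpha_i,\alpha_{i'}\ge1$.

A map has \emph{at most $n$th order interactions across slots} on a set if coordinates from different slots interact at no point of that set. Equivalently, at each of its points,
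\begin{equation}\label{eq:additive}
q(u)=q(P_1u)+\dots+q(P_Ku).
\end{equation}

\begin{assumption}[Interaction asymmetry~\citep{brady}]\label{as:asym}
At every $z\in\Z$: (i) coordinates from different slots do not interact; (ii) whenever a slot is a union $A\cup A'$ of non-empty sets, some $i\in A$ interacts with some $i'\in A'$.
\end{assumption}

It is immaterial whether $A$ and $A'$ may overlap when $|B_k|\ge2$, because every such cover shrinks to a partition into non-empty sets. The case $i=i'$ thus matters only for a slot $\{i\}$. There (ii) says, as in~\citep{brady}, that $q$ depends on $u_i$.

\section{Theoretical Results}

\subsection{Disentanglement}

The theorem of \citet{brady} has two further hypotheses on the generator.

\textbf{Changes of Basis.}
The generators \emph{equivalent} to $f$ are the maps $f\circ M$, where $M$ is an invertible matrix preserving each $V_k$. Asm.~\ref{as:asym} is imposed on all of them. Since $M$ is linear, the interaction polynomial of $f\circ M$ at $M^{-1}z$ is $q\circ M$.

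\textbf{Independence of Derivatives.}
At a point $z$, consider the subspaces of $\R^{d_x}$
\[
L=\spn\{D^\alpha f(z):1\le|\alpha|\le n\},\qquad H_k=\spn\, q(V_k).
\]
For $n\ge1$, the space $H_k$ is spanned by the derivatives of order $n+1$ within slot $k$.

\begin{definition}[Sufficient independence]\label{def:indep}
The generator is \emph{sufficiently independent} if the sum $L+H_1+\dots+H_K$ is direct at every $z$.
\end{definition}

This asks no more than~\citep{brady} does. For $n=0$ it follows from Asm.~\ref{as:asym}(i), since $L=0$ and the $H_k$ are supported on disjoint sets of outputs. For $n=1,2$, the rank conditions of~\citep[Defns.~A.9 and~4.2]{brady} say that $L_1+\dots+L_K+H_1+\dots+H_K$ is direct, where $L_k$ is spanned by the derivatives of orders $1,\dots,n$ that involve slot $k$. As $L=\sum_kL_k$, they imply Defn.~\ref{def:indep}. The idea of pooling the lower-order derivatives is due to \citet{matthes}, who call the condition separability.

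For $n\le2$, the following result contains the main theorem of~\citep{brady}. It is proved in Appx.~\ref{app:main}.

\begin{theorem}[Disentanglement]\label{thm:main}
Let $n\ge0$. Suppose that $f$ is a sufficiently independent $C^{n+1}$ diffeomorphism and that all generators equivalent to it satisfy Asm.~\ref{as:asym}. Suppose that $\Zs$ is regular closed, connected and aligned-connected. If $\hat f$ is a $C^{n+1}$ diffeomorphism from $\hZs$ onto $\Xs$ with at most $n$th order interactions across slots on $\hZs$, then $\hat f$ disentangles $z$ on $\Zs$.
\end{theorem}

\textbf{Intuition.}
Let $J$ be the Jacobian of $h=\hat f^{-1}\circ f$. Then $Q_j=J^{-1}P_jJ$ is the projection onto model slot $j$, written in the true coordinates. For the model, its image and kernel do not interact. Sufficient independence lets us observe true slot $k$ alone, so their components in $V_k$ do not interact either. Since slot $k$ cannot be split, $P_kQ_j$ is $0$ or $P_k$. A continuous function on a connected set cannot switch between these values.

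\subsection{Compositional Generalization}

If the model obeys the interaction constraint off the support too, the identity $\hat f\circ h=f$ spreads to all combinations of observed slot values. The proof is in Appx.~\ref{app:cg}.

\begin{theorem}[Compositional generalization]\label{thm:cg}
Let $n\ge0$ and $r=\max(n+1,2)$. Suppose that $f$ and $\hat f$ are $C^r$ diffeomorphisms from $\Z$ onto their images, with at most $n$th order interactions across slots on $\Z$. Suppose that $\Zs$ is regular closed and path-connected. If $\hat f$ disentangles $z$ on $\Zs$, then it does so on $\Zc$, with the same $\pi$ and the same maps $h_k$.
\end{theorem}

\textbf{Intuition.}
Change one slot and record the effect on the error $\hat f\circ h-f$. We show that this effect is a polynomial in each of the other slots. For a small change it vanishes on an open set, and hence everywhere. So the error depends on no slot at all.

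\textbf{Connectedness.}
For $n\le2$ this is Thm.~4.4 of~\citep{brady}. That statement omits path-connectedness, but its proof invokes it (Lemma~D.1 there), and Example~\ref{ex:disconnected} shows that it cannot be omitted.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

\textbf{What Is Removed.}
\citet{brady} differentiate $\hat f=f\circ h^{-1}$ first and discard the unwanted terms afterwards. They must therefore compute those terms (their Lemmas A.19, A.21 and A.23) and separate them by a rank argument (Lemma A.6). For general $n$ this computation is the Fa\`a di Bruno expansion. We discard first, so the terms never arise, and no derivative of $h$ beyond the first enters the proof of Thm.~\ref{thm:main}. The case $n=0$, a separate theorem in both~\citep{brady} and~\citep{matthes}, costs one sentence.

Both papers also introduce local disentanglement, establish it everywhere, and then prove that the local descriptions fit together. We never choose a permutation at a point. The constancy of $P_kQ_j$ gives one permutation for the whole support, boundary included, which leaves only a one-line integration. This replaces Lemmas A.4, A.5 and A.15 and Prop.~A.12 of~\citep{brady} and, in our setting, the global identifiability theorem of~\citep{matthes}. Our comparison with~\citep{matthes} refers to the statements and proof outline in its main text. That paper also covers manifolds and non-injective generators, which we do not.

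\textbf{What Is Borrowed.}
The observation that an entangled slot would have to split is common to~\citep{brady23,brady,matthes}, and the last of these states it in terms of subspaces. The roles of regular closedness and connectedness go back to~\citep{lachapelle}, and integration along slices to~\citep{brady}. That a Taylor term is invariant modulo lower-order derivatives is classical: it underlies the higher fundamental forms of a submanifold~\citep{griffiths}. Describing the splittings of a form by projections goes back to \citet{harrison}. Extrapolation by polynomials is the idea behind Thm.~4.4 of~\citep{brady}, where it is credited to Nicol\`o Zottino.

\textbf{What Is Gained.}
Both theorems hold for every $n$. For disentanglement on open supports this was known~\citep{matthes}. For compositional generalization we know of no earlier proof when $n\ge3$, although the general statement is used in~\citep{brady26}. The proof of Thm.~\ref{thm:main} also needs Asm.~\ref{as:asym} and Defn.~\ref{def:indep} only on a common dense subset of the interior of $\Zs$, so the generator may degenerate elsewhere.

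\section{Conclusion}

Disentanglement under interaction asymmetry comes down to two facts: a leading Taylor term transforms linearly, and a continuous function with two possible values is constant on a connected set. Neither depends on the order of interaction or on the size of the slots. It would be interesting to know whether the same argument yields error bounds for models that satisfy the interaction constraint only approximately.

\clearpage
\appendix
\part*{Appendices}

\section{Proof of Disentanglement}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The map $h=\hat f^{-1}\circ f$ is a $C^{n+1}$ diffeomorphism from $\Zs$ onto $\hZs$. We must show that it has the form~\eqref{eq:slotwise}. Fix $C^1$ extensions of $h$ and $h^{-1}$, and put $J=Dh$. The identity $D(h^{-1})(h(z))\,J(z)=I$ holds in the interior of $\Zs$, and by continuity on all of $\Zs$. Hence the projections
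\[
Q_j=J^{-1}P_jJ,\qquad j\in[K],
\]
are defined and continuous on $\Zs$.

In Steps 1 and 2 we fix $j,k\in[K]$ and an interior point $z$ of $\Zs$. By the inverse function theorem, $\hat z=h(z)$ is an interior point of $\hZs$. Let $q$ and $\hat q$ be the interaction polynomials of $f$ at $z$ and of $\hat f$ at $\hat z$.

\medskip
\textbf{Step 1: Project, then substitute.}
By sufficient independence, there is a linear map $E$ on $\R^{d_x}$ that is the identity on $H_k$ and vanishes on $L$ and on every other $H_l$. By~\eqref{eq:additive}, $Eq(u)=q(P_ku)$. We claim that
\begin{equation}\label{eq:key}
q(P_ku)=E\,\hat q(Ju)\qquad\text{for all }u\in\R^{d_z}.
\end{equation}
For $n=0$ this holds because $Df(z)=D\hat f(\hat z)J$ gives $q(u)=\hat q(Ju)$. For $n\ge1$, the map $E$ kills the Taylor terms of $f$ of degrees $1,\dots,n$, so
\[
E\bigl[f(z+v)-f(z)\bigr]=q(P_kv)+o(|v|^{n+1}).
\]
Substitute $z+v=h^{-1}(\hat z+tJu)$, for which $v=tu+o(t)$. Since $q$ is homogeneous of degree $n+1$,
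\[
E\bigl[\hat f(\hat z+tJu)-\hat f(\hat z)\bigr]=t^{n+1}q(P_ku)+o(|t|^{n+1}).
\]
The Taylor coefficient of $t^{n+1}$ on the left is $E\,\hat q(Ju)$. This proves~\eqref{eq:key}.

\medskip
\textbf{Step 2: $P_kQ_j$ is $0$ or $P_k$.}
Let $a\in\im Q_j$ and $b\in\ker Q_j$. Then $Ja$ lies in $V_j$ and $Jb$ has no component in $V_j$, so $\partial_{Ja}\partial_{Jb}\,\hat q=0$ by the hypothesis on the model. Applying $\partial_a\partial_b$ to~\eqref{eq:key} shows that $\partial_{P_ka}\partial_{P_kb}\,q$ vanishes on $V_k$. By~\eqref{eq:additive} this polynomial involves only the variables of slot $k$, so it is zero. Thus $U=P_k(\im Q_j)$ and $U'=P_k(\ker Q_j)$ satisfy
\begin{equation}\label{eq:split}
U+U'=V_k,\qquad \partial_m\partial_{m'}q=0\quad\text{for all }m\in U,\ m'\in U'.
\end{equation}
Suppose both spaces are non-zero. Extend a basis of $U\cap U'$ to bases of $U$ and of $U'$. Together these form a basis $(m_i)_{i\in B_k}$ of $V_k$, with $B_k=A\cup A'$, where $A\neq\emptyset$ indexes the basis of $U$ and $A'\ne\emptyset$ that of $U'$. Let $M$ have columns $m_i$ for $i\in B_k$ and agree with the identity in the other columns. The equivalent generator $f\circ M$ has interaction polynomial $q\circ M$ at $M^{-1}z$. By~\eqref{eq:split}, no $i\in A$ interacts there with any $i'\in A'$, contrary to Asm.~\ref{as:asym}(ii). Hence $U=0$ or $U'=0$, that is, $P_kQ_j=0$ or $P_k(I-Q_j)=0$.

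\medskip
\textbf{Step 3: The $Q_j$ are constant.}
The continuous function $P_kQ_j$ takes values in $\{0,P_k\}$ on the interior of $\Zs$, hence on its closure $\Zs$. As $\Zs$ is connected, this function is constant. So $Q_j=\sum_kP_kQ_j$ is the sum of a fixed set of the $P_k$. The $K$ projections $Q_j$ are non-zero and add up to $I$, so each receives exactly one $P_k$. That is, $Q_j=P_{\pi(j)}$ for a permutation $\pi$, or
\begin{equation}\label{eq:intertwine}
P_j\,J=J\,P_{\pi(j)}\qquad\text{on }\Zs.
\end{equation}
Since $J$ is invertible, $|B_j|=|B_{\pi(j)}|$ and the block of $J$ with rows $B_j$ and columns $B_{\pi(j)}$ is invertible.

Finally, two points of $\Zs$ that agree in slot $\pi(j)$ are joined by a path $\gamma$ in $\Zs$ on which that slot is constant. Almost everywhere along it,
\[
(P_j\,h\circ\gamma)'=P_jJ\gamma'=JP_{\pi(j)}\gamma'=0 .
\]
So slot $j$ of $h(z)$ depends only on $z_{B_{\pi(j)}}$, which is~\eqref{eq:slotwise}.
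\end{proof}

\begin{remark}\label{rem:smooth}
Paths were used only after~\eqref{eq:intertwine}. If $h$ is $C^{d_z}$, for instance if both diffeomorphisms are smooth, it suffices that the slices be connected. Indeed, the critical values of a real $C^m$ function on an open subset of $\R^m$ have measure zero~\citep{morse}. Restrict a component of $P_jh$ to the affine space on which slot $\pi(j)$ has a given value. By~\eqref{eq:intertwine}, every point of the corresponding slice is critical. The image of the slice is thus an interval of measure zero, which is a point.
\end{remark}

\section{Proof of Compositional Generalization}\label{app:cg}

\begin{lemma}\label{lem:poly}
Let $\Zs$ be regular closed and path-connected, and let $\phi$ be $C^m$ on $\Zs$ with $m\ge1$. If its derivatives of order $m$ vanish in the interior, then $\phi$ agrees on $\Zs$ with a polynomial of degree less than $m$.
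\end{lemma}

\begin{proof}
Fix a $C^m$ extension and subtract its Taylor polynomial of degree $m-1$ at a point $z^0\in\Zs$. The derivatives of order $m$ vanish on $\Zs$ by continuity. If those of order $i+1\le m$ vanish on $\Zs$, then those of order $i$ are constant along paths and zero at $z^0$, so they vanish too. Descend to $i=0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:cg}]
The case $n=0$ reduces to $n=1$. Indeed, let $g$ be a real $C^2$ function with $D_ig\cdot D_{i'}g=0$. Then $D_iD_{i'}g$ vanishes on the open set $\{D_ig\ne0\}$ and on the interior of its complement. These sets have dense union, so it vanishes everywhere.

Assume then that $n\ge1$ and, to avoid a trivial case, $K\ge2$. Relabel the model's slots so that $\pi$ is the identity. Formula~\eqref{eq:slotwise} defines $h$ on $\Zc$. We show that
\[
F=\hat f\circ h-f
\]
vanishes there. This suffices, because $h=\hat f^{-1}\circ f$ is then a diffeomorphism from $\Zc$ onto its image.

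Given a slot $k$, write $z=(s,y)$ with $s=z_{B_k}$, and $h(z)=(h_k(s),h_{-k}(y))$. On $\Zs$ the map $h=\hat f^{-1}\circ f$ is a $C^{n+1}$ diffeomorphism. So for each fixed $y\in\prod_{l\ne k}\Z_l$, the function $z\mapsto F(z_{B_k},y)$ is $C^{n+1}$ on $\Zs$. A \emph{box} $S\times Y$ is a product of open balls, one per slot, contained in $\Zs$. Boxes cover the interior of $\Zs$, and $h_{-k}(Y)$ is open by the inverse function theorem.

\medskip
\textbf{Step 1: For every $k$ and all $y,y'$, the map $s\mapsto F(s,y)-F(s,y')$ is a polynomial on $\Z_k$.}
Take a box $S\times Y$, a point $s\in S$, and a multi-index $\alpha$ within slot $k$ with $|\alpha|=n$. The interaction constraint on $f$ makes $D^\alpha f(s,\cdot)$ constant. We claim that
\[
\Phi(\hat y)=D_s^\alpha\bigl[\hat f(h_k(s),\hat y)\bigr],\qquad \hat y\in\R^{d_z-|B_k|},
\]
is constant too. It is a linear combination, with coefficients independent of $\hat y$, of the derivatives $(D^\beta\hat f)(h_k(s),\hat y)$ with $\beta$ within slot $k$ and $1\le|\beta|\le n$. Each of these is a polynomial in $\hat y$, since its $\hat y$-derivatives of order $n+1-|\beta|$ vanish. On the open set $h_{-k}(Y)$, the polynomial $\Phi$ equals the constant $D^\alpha f(s,\cdot)$, because $\hat f\circ h=f$ on the box. This proves the claim.

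Consequently, all derivatives of order $n$ of $z\mapsto F(z_{B_k},y)-F(z_{B_k},y')$ vanish on every box. By Lemma~\ref{lem:poly}, this function is a polynomial on $\Zs$. The polynomial depends only on $z_{B_k}$, since this is so on a box.

\medskip
\textbf{Step 2: $F$ depends on no slot.}
Fix $k$, a box $S\times Y$ and $s,s'\in S$. The function $y\mapsto F(s,y)-F(s',y)$ vanishes on $Y=\prod_{l\ne k}Y_l$. By Step 1 for slot $l$, it is a polynomial in slot $l$ when the other slots are fixed. We may therefore enlarge the balls $Y_l$ to $\Z_l$ one at a time, and the function still vanishes.

Thus, for every $y\in\prod_{l\ne k}\Z_l$, the function $z\mapsto F(z_{B_k},y)$ is constant on each box. By Lemma~\ref{lem:poly} with $m=1$, it is constant on $\Zs$. So $F$ does not depend on slot $k$. As $k$ was arbitrary, $F$ is constant on $\Zc$, and it is zero on $\Zs$.
\end{proof}

\section{Why the Conventions Are Needed}\label{app:examples}

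The proofs above do not use this appendix. Its first two examples share a generator. For $n\ge1$, let the outputs of $f$ be all monomials of degrees $1,\dots,n+1$ whose variables lie in a single slot. For $n=0$, let them be the sums $z_i+z_{i'}$ with $i\le i'$ in a single slot. Then $f$ is a smooth diffeomorphism onto its image, and each output depends on one slot.

The components of $q$ span all forms of degree $r=\max(n+1,2)$ on each $V_k$. Given non-zero $a,b\in V_k$, choose a linear form $\ell$ on $V_k$ that vanishes on neither. Then $\partial_a\partial_b\ell^r\ne0$, so $\partial_a\partial_bq\ne0$. Hence Asm.~\ref{as:asym} holds for all equivalent generators. For $n\ge1$, the non-zero derivatives $D^\alpha f(z)$ with $1\le|\alpha|\le n+1$, ordered by degree, form a triangular matrix with diagonal entries $\alpha!$. So sufficient independence holds, also in the form required in~\citep{brady}.

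\begin{example}[Continuous curves in the slices do not suffice]\label{ex:whitney}
\citet{whitney35} found a function that is not constant on an arc of critical points; see also~\citep{norton}. We thicken such an arc to a regular closed set, using two classical results.
\begin{itemize}
\item For some $m$ there is a continuous $\gamma:[0,1]\to\R^m$ with $|t-t'|\le|\gamma(t)-\gamma(t')|^{n+2}$ for all $t,t'$. This is the embedding theorem of \citet{assouad} for the metric $|t-t'|^{1/(n+2)}$.
\item If $Y$ is a compact subset of a Euclidean space and $w:Y\to\R$ satisfies $|w(y)-w(y')|\le C|y-y'|^{n+2}$, then $w$ has a $C^{n+1}$ extension to the whole space whose derivatives of orders $1,\dots,n+1$ vanish on $Y$. This is a case of the extension theorem of \citet{whitney34}.
\end{itemize}
Let $c:[0,1]\to[0,1]$ be the Cantor function and $\delta(t)$ the distance from $t$ to the Cantor set. Put
\[
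Y=\{(t,v)\in[0,1]\times\R^m:|v-\gamma(c(t))|\le\delta(t)\},\qquad w(t,v)=c(t).
\]
The set $Y$ is compact, and it is regular closed because $\delta>0$ on a dense open set. Each of its points is joined by a segment in $Y$ to the continuous curve $t\mapsto(t,\gamma(c(t)))$.

Let $y=(t,v)$ and $y'=(t',v')$ lie in $Y$, with $c(t)\ne c(t')$. The interval from $t$ to $t'$ meets the Cantor set, so $\delta(t)+\delta(t')\le|t-t'|$. Therefore
\[
|w(y)-w(y')|\le|\gamma(c(t))-\gamma(c(t'))|^{n+2}\le\bigl(|v-v'|+|t-t'|\bigr)^{n+2}\le\bigl(2|y-y'|\bigr)^{n+2},
\]
and $w$ extends as described.

Take two slots $s\in\R$ and $y\in\R^{1+m}$, and set
\[
\Zs=\R\times Y,\qquad h(s,y)=(s+w(y),\,y),\qquad \hat f=f\circ h^{-1}.
\]
The support is regular closed, and it and all its slices are connected by continuous curves. At each $z\in\Zs$, the $C^{n+1}$ diffeomorphism $h$ agrees with a translation to order $n+1$. So $\hat f$ has the same interaction polynomial at $h(z)$ as $f$ has at $z$, and it meets the hypotheses on the model. Yet the first slot of $h=\hat f^{-1}\circ f$ depends on both $s$ and $y$.
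\end{example}

\begin{example}[The maps $h_k$ need not be injective]\label{ex:helix}
Take the slots $\{1,2\}$ and $\{3\}$, and set
\[
\Zs=\{z:0\le z_1\le1,\ |z_2-z_3|\le1\},\qquad h(z)=(e^{z_1}\cos z_2,\ e^{z_1}\sin z_2,\ z_3).
\]
The support is closed and convex with non-empty interior. The map $h$ is a diffeomorphism on the open set $|z_2-z_3|<\pi$, and $h(\Zs)$ is regular closed. Let $\hat f$ be a smooth map on $\R^3$ that equals $f\circ h^{-1}$ near $h(\Zs)$. To ensure $\hZs=h(\Zs)$, append one output: zero for $f$, and a smooth function with zero set $h(\Zs)$ for $\hat f$.

Locally on $\hZs$, each output of $\hat f$ depends on one slot, so all hypotheses of Thm.~\ref{thm:main} hold. The equation $\hat f\circ h=f$ determines $h$ on $\Zs$. But $h_1$ is $2\pi$-periodic in $z_2$ on $\Z_1=[0,1]\times\R$.
\end{example}

\begin{example}[Thm.~\ref{thm:cg} fails on disconnected supports]\label{ex:disconnected}
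Take $n=1$, two one-dimensional slots, and $\Zs=[0,1]^2\cup[2,3]^2$. Let $\sigma$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$. The maps
\[
f(z)=(z_1,z_2,0),\qquad \hat f(z)=\bigl(z_1,z_2,\sigma(z_1)-\sigma(z_2)\bigr)
\]
are additive diffeomorphisms onto their images and agree on $\Zs$. The point $(0,2)$ lies in $\Zc$, but $f(0,2)$ is not in the image of $\hat f$.
\end{example}

\end{document}
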